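# Max k-Cut with Subgraph Guarantee at Every Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge-weighted graph $G$ is to be colored with $k$ colors so that a given subgraph $H$ is properly colored. Earlier guarantees for this problem concern the total weight of the monochromatic edges. We give a guarantee at every vertex. If $H$ has maximum degree at most $k-1$, there is a coloring in which a $1/k$ fraction of the weight of $G\setminus H$ at each vertex is monochromatic, up to an additive error of optimal order. When $G\setminus H$ is unweighted of maximum degree $D$, the error is $O(1+\sqrt{D/k})$. For fixed $\eta>0$ and large $k$, the result extends to every $k$-colorable $H$ of maximum degree $k+s$ with $0\le s\le(1-\eta)\sqrt k$, with the error multiplied by $O(s+2)$. For $s\ge\sqrt k-1$ no guarantee is possible. The results are existential: we do not give a polynomial time algorithm.

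## 1 Introduction.

Frequency allocation can be modeled by a graph $G=(V,E)$ of transmitters, in which the weight $w(u,v)$ is the interference between $u$ and $v$ when they use the same one of $k$ frequencies, or *colors*. Kann, Lagergren and Panconesi [11] proposed to single out a subgraph $H$ of heavy edges, to forbid monochromatic edges in $H$, and to keep the monochromatic part of $G\setminus H$ small. They obtain a monochromatic fraction $O((\log k)/k)$ when the maximum degree $\Delta(H)$ is $k-1$. They reach $1/k$, the value of an unconstrained random coloring, when $\Delta(H)\le\log_2k-1$.

These bounds are averages over the network, whereas the reason for introducing $H$ is that service must be acceptable everywhere. A transmitter can be ruined by many light edges as well as by one heavy edge. We therefore ask two questions. Can every vertex be held to a fraction of about $1/k$? And how large may $\Delta(H)$ be?

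Put $w(u,v)=0$ unless $uv$ is an edge of $G\setminus H$. For a coloring $\chi:V\to[k]$ let

$$I(v)=\sum_{u:\,\chi(u)=\chi(v)}w(u,v),\qquad d(v)=\sum_uw(u,v),\qquad \sigma^2=\max_v\sum_uw(u,v)^2,$$

and let $w_{\max}$ be the largest value of $w$.

**Theorem 1.** *For every $\eta>0$ there are constants $C$ and $k_0$ with the following property. Let $k\ge2$ and $s\ge-1$ be integers, and let $\Delta(H)\le k+s$. If $s\ge0$, assume also that $k\ge k_0$, that $s\le(1-\eta)\sqrt k$, and that $H$ is $k$-colorable. Then there is a coloring $\chi:V\to[k]$ such that*

*(a) no edge of $H$ is monochromatic;*

*(b) $\left|I(v)-d(v)/k\right|\le C(s+2)\left(w_{\max}+\sigma/\sqrt k\right)$ for every vertex $v$;*

*(c) the size of every color class is within $C(s+2)$ of $|V|/k$.*

To illustrate, let $G\setminus H$ be unweighted with maximum degree $D$, so that $\sigma=\sqrt D$. There are four scenarios.

- $\Delta(H)\le k-1$, as for a maximum $(k-1)$-matching. Then $I(v)=d(v)/k\pm O(1+\sqrt{D/k})$ for all $v$, with an absolute constant. If $D=O(k)$, every vertex meets $O(1)$ monochromatic edges. If $G\setminus H$ is regular and $D/k\to\infty$, the monochromatic fraction at every vertex is $(1+o(1))/k$.
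- $\Delta(H)=k$, $H$ contains no $K_{k+1}$, and $k$ is large. By Brooks' theorem the same bounds hold.
- $\Delta(H)=k+s$ with $0\le s\le(1-\eta)\sqrt k$, $H$ is $k$-colorable, and $k$ is large. The error grows by a factor $O(s+2)$.
- $\Delta(H)\ge k+\sqrt k-1$ is allowed. Then a $k$-colorable $H$ can force every edge of $G\setminus H$ to be monochromatic, however large $D$ is.

Section 5 proves the last statement, so the degree threshold is $k+(1+o(1))\sqrt k$. It also shows that the error in the first two scenarios is optimal up to a constant factor, and that the linear dependence on $s$ cannot be avoided.

When $H$ is empty, the local search of Lovász [13] gives $I(v)\le d(v)/k$. Restricted to proper colorings of $H$, it gives $I(v)\le d(v)/(k-\Delta(H))$, which says nothing for $\Delta(H)\ge k-1$. The frugal colorings of Molloy and Reed [17] do use only $\Delta(H)+1$ colors, but they control the neighborhoods of $H$ itself, with a bound that grows with $k$. Balancing all colors around every vertex by a discrepancy bound gives error $O(\sigma)$, even for empty $H$. Part (b) replaces $\sigma$ by $\sigma/\sqrt k$, because only the color of $v$ matters at $v$.

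The threshold $k+(1+o(1))\sqrt k$ is also where deciding $k$-colorability turns from easy to NP-complete, by Molloy and Reed [18] and Emden-Weinert, Hougardy and Kreuter [6]. Part (c) is a by-product. For $s=-1$ it is weaker than the Hajnal–Szemerédi theorem [9] (see [3] for weighted versions). For $s=0$ and large $k$ it gives the conclusion of the Chen–Lih–Wu conjecture [4] up to an additive constant.

The proof halves the palette repeatedly until its size is constant, an idea used by Alon [1] and by Doerr and Srivastav [5]. The halving rests on the recent proof of the Komlós conjecture by Guo, Fang and Lu [7], in the form given by Karingula and Lovett [12]. Halving leaves vertices with more neighbors than colors, and most of the work goes into repairing this. For that we use a decomposition into dense and sparse vertices in the manner of [19, 10, 18], a hierarchy of postponed vertices, and equally colored pairs of neighbors as in Lovász's proof of Brooks' theorem [14].

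Comment: the constant $C$ is very large, and we do not know whether the coloring can be found in polynomial time.

## 2 Preliminaries

We regard $H$ as a spanning subgraph of $G$. We write $N(v)$ for the neighborhood of $v$ in the graph under discussion, and $N[v]=N(v)\cup\{v\}$. Logarithms are natural from now on. For a function $f$ and a set $A$, $f(A)=\sum_{u\in A}f_u$.

*Chernoff bound.* If $X$ is a sum of independent $[0,1]$-valued variables and has mean $\mu$, then $\Pr[|\sqrt X-\sqrt\mu|>t]\le2e^{-t^2/2}$.

*Local Lemma* [2, 8]. Consider finitely many bad events determined by independent variables. Call an event *light* if the probabilities of the bad events that share a variable with it sum to at most $1/4$. If all bad events are light, then with positive probability none occurs. Conditioning on this at most doubles the probability of any light event.

For a finitely supported distribution $P$ on $\mathbb R^n$, let $\delta(P,v)$ be the total variation distance between $P$ and its translate by $v$. We use two facts from [12].

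(K1) If $P$ has mean zero and $\delta(P,6v_i)\le1/3$ for all $i$, then there are signs $\xi_i$ such that $\sum_i\xi_iv_i$ lies in the convex hull of the support of $P$. This is Lemma 1.4 of [12].

(K2) For finitely many rational vectors $v_i$, there is a finitely supported distribution $P$ on $[-6,6]^n$ with mean zero and $\delta(P,v_i)\le\|v_i\|_2/\sqrt{12}$ for all $i$. This is Lemma 4.1 together with the proof of Lemma 1.5 in [12].

## 3 Rounding

All implied constants in this section are absolute.

### 3.1 Two kinds of constraints

In this subsection we show that one rounding can satisfy both the Komlós bound and the bound that the Local Lemma gives for a sparse set system.

**Lemma 2.** *Let $U$ be finite and $f\in[0,1]^U$. Suppose that we are given disjoint blocks $B\subseteq U$ with $f(B)$ an integer, and vectors $b_u$, $u\in U$, with $\|b_u\|_2\le1$. Let $M\ge2$, and let $\mathcal A$ be a family of subsets of $U$ of size at most $M$, with each element in at most $M$ of them. Then there is $X\in\{0,1\}^U$ such that $X(B)=f(B)$ for every block,*

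$$\Big\|\sum_u(X_u-f_u)b_u\Big\|_\infty=O(1),\qquad\text{and}\qquad|X(A)-f(A)|=O\big(\sqrt{|A|\log M}\big)\ \text{ for all }A\in\mathcal A.$$

*Proof.* Suppose first that a subset of $U$ is partitioned into singletons and pairs. For the $i$th part let $t_i\in\mathbb R^U$ be $e_u$ or $e_u-e_{u'}$, respectively. Put $b'_i=\sum_ut_i(u)b_u$. We claim that there are signs $\xi_i$ with

$$\Big\|\sum_i\xi_ib'_i\Big\|_\infty\le144,\qquad\Big|\sum_i\xi_it_i(A)\Big|\le\tau_A:=C'\sqrt{|A|\log M}\quad(A\in\mathcal A),$$

where $C'$ is a large absolute constant. By continuity we may take the $b_u$ rational, and we may discard empty sets $A$.

By (K2) there is a mean zero distribution $P_1$ on the cube of radius 6 with $\delta(P_1,b'_i/4)\le1/6$ for all $i$.

Next let the $g_i$ be independent and uniform on $\{-100,\dots,100\}$, and put $S_A=\sum_ig_it_i(A)$. The coefficients lie in $\{0,\pm1\}$. Each $S_A$ involves at most $|A|$ variables, and each variable occurs in at most $2M$ sums. By Hoeffding's inequality, $\Pr[|S_A|>\tau_A-6]\le M^{-20}$. So the Local Lemma applies to the bad events $|S_A|>\tau_A$.

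Let $P_2$ be the uniform distribution on the set $\Omega$ of vectors $g$ avoiding these events. It has mean zero by symmetry, and $\delta(P_2,6e_i)=P_2[g+6e_i\notin\Omega]$. The latter event requires $g_i>94$, or $|S_A|>\tau_A-6$ for a sum involving $g_i$. Each of these events is light, so

$$\delta(P_2,6e_i)\le2\,(6/201+2M^{-19})<1/6.$$

Applying (K1) to $P_1\times P_2$ and the vectors $(b'_i/24,e_i)$ proves the claim.

We finish by rounding one binary digit at a time, as in [15]. The points of $[0,1]^U$ with the given block sums form a polytope with integral vertices. By continuity we may therefore assume that $2^jf$ is integral for some $j\ge1$. Every block contains an even number of elements $u$ with $2^jf_u$ odd. Pair these within blocks, let the other such elements be singletons, and replace $f$ by $f+2^{-j}\sum_i\xi_it_i$. The new point lies in the polytope and has denominator $2^{j-1}$. Repeat until it is integral. Since $\sum_{j\ge1}2^{-j}\le1$, the total errors obey the bounds of the claim. ∎

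### 3.2 Local random choices

The next lemma replaces the method of conditional probabilities when many expectations must be preserved at once.

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be vectors of Euclidean norm at most 1 that are functions of independent, finitely valued random seeds. Suppose that each vector depends on at most $M$ seeds and each seed affects at most $M$ vectors. Then some outcome has $\|\sum_iY_i-\mathbb E\sum_iY_i\|_\infty=O(M^3)$.*

*Proof.* Greedily split the seeds into at most $M^2$ classes so that no vector depends on two seeds of one class. We fix one class at a time. This changes the conditional expectation of $\sum_iY_i$ by $\sum_jh_j(\omega_j)$, where the $\omega_j$ are the seeds of the class and each $h_j$ has mean zero and norm at most $2M$.

Apply Lemma 2 with $\mathcal A$ empty and one block for each seed. The elements of the block are the values of the seed, $f$ gives their probabilities, and the vectors are the values of $h_j/2M$. This selects values for which the change is $O(M)$ in every coordinate. ∎

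## 4 Subgraphs of degree up to the threshold

In this section we prove Theorem 1. We may assume $\eta\le1/10$. Let $m$ be a sufficiently large integer depending on $\eta$, and put

$$k_0=m^2,\qquad\zeta=m^{0.1},\qquad\varepsilon=\zeta/m,\qquad\beta=\eta/10,\qquad\ell=3(s+2).$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\eta$ but not on $m$, and $o(1)$ refers to $m\to\infty$. A quantity is *bounded* if it is at most some function of $\eta$ and $m$.

Until Section 4.4 we assume $k\ge m^2$, so that $|s|\le\sqrt k\le k/m$. We also assume that $H$ is regular of degree $\Delta=k+s$. To arrange this, repeatedly take two copies of $H$ and join each vertex of too small degree to its copy. This preserves $k$-colorability. The added vertices carry no weights and are not counted in $V$.

### 4.1 Clusters

Here we turn the dense parts of $H$ into cliques of size exactly $k$.

Call $z\in N(y)$ a *friend* of $y$ if $|N(y)\setminus N(z)|<\varepsilon k$. By regularity, $|N(z)\setminus N(y)|<\varepsilon k$ as well. Call $y$ *tight* if fewer than $\varepsilon k$ of its neighbors are not friends. Choose a maximal collection of tight vertices whose sets of friends are disjoint. For each such set $F$, let $Q$ be the set of vertices with at least $0.8k$ neighbors in $F$. We call $Q$ a *cluster*.

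Clusters are disjoint because $1.6k>\Delta$. A vertex of $F$ has fewer than $2\varepsilon k$ neighbors outside $F$. Hence $F\subseteq Q$, and counting the edges that leave $F$ gives $|Q\setminus F|\le3\varepsilon k$. Thus

$$k-2\varepsilon k\le|F|\le|Q|\le k+4\varepsilon k.$$

Every tight vertex $y'$ lies in a cluster. Indeed, it shares a friend with a chosen vertex $y$, so $|N(y)\setminus N(y')|<2\varepsilon k$.

Partition each cluster into at most $k$ independent sets, called *classes*, so as to minimize the sum of the squares of their sizes. This is the only use of $k$-colorability.

**Lemma 4.** *Every class has at most $\ell$ vertices and sends at most $(1-\eta)k$ edges out of its cluster.*

*Proof.* A vertex of $Q$ has at most $0.21k$ neighbors outside $Q$, which settles classes of size at most 2. Let $S$ be a class of size $t\ge3$. By minimality there are exactly $k$ classes. Write $|Q|=k+h$, where $h\le4\varepsilon k$.

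Every $v\in S$ has a neighbor in every class of size at most $t-2$, since otherwise moving $v$ would lower the sum. If $j$ classes have size at least $t-1$, then $j(t-2)\le h$, and $v$ has at most $s+j$ neighbors outside $Q$. So $S$ sends out at most $t(s+j)\le ts+3h$ edges.

Suppose $t\ge4$, and take a singleton class $\{x\}$, which exists because $h<k$. By the previous paragraph, $x$ is adjacent to all vertices in classes of size at least 3. It also has a neighbor in every other class of size at most 2. Otherwise we could add $x$ to that class, raising the sum by at most 4, and split two vertices off $S$, lowering it by at least 8. Hence $k-2+t\le\Delta$.

In all cases $t\le\max(3,s+2)\le\ell$. Finally,

$$ts+3h\le(1-\eta)^2k+3\sqrt k+12\varepsilon k\le(1-\eta)k.\qquad∎$$

Form a graph $H^*$ by contracting every class to a vertex, padding every cluster with new vertices to size exactly $k$, and making every cluster a clique. A proper coloring of $H^*$ gives one of $H$. From now on, neighborhoods and degrees refer to $H^*$ unless stated otherwise.

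Vertices in clusters are *dense* and the others are *sparse*. The *core* $K$ of $Q$ consists of the vertices of $F$ that formed singleton classes. At most $8\varepsilon k$ vertices of $Q$ were in larger classes. So the following hold.

- $|K|\ge(1-10\varepsilon)k$, and every vertex of $K$ has at most $2\varepsilon k$ neighbors outside $Q$.
- Every dense vertex has at most $(1-\eta)k$ neighbors outside its cluster.
- Every sparse vertex has degree at most $\Delta$ and has fewer than $0.8k$ neighbors in each core.

**Definition 5.** A vertex outside $Q$ is *attached* to $Q$ if it has at least $\eta k/2$ neighbors in the core. Two vertices are *compatible* if they are distinct, nonadjacent, and not attached to a common cluster. A sparse vertex $y$ is *$\alpha$-loose* if $\deg(y)\le(1-\alpha)k$, or if at least $\alpha k$ neighbors of $y$ are each compatible with at least $\alpha k$ neighbors of $y$.

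Two compatible vertices outside $Q$ have together at most $(1-\eta/2)k$ edges to its core. At most $4\varepsilon k/\eta$ vertices are attached to a given cluster, and a vertex is attached to at most $3/\eta$ clusters. So every vertex is compatible with all but $O(\varepsilon k)$ of its non-neighbors.

For sparse $y$, put $\alpha(y)=\beta$ if $y$ has fewer than $k/3$ sparse neighbors, and $\alpha(y)=\varepsilon/4$ otherwise.

**Lemma 6.** *Every sparse vertex $y$ is $\alpha(y)$-loose.*

*Proof.* We may suppose that $y$ is not $\beta$-loose, so that $\deg(y)>(1-\beta)k$.

For any cluster $Q$, the vertex $y$ has at least $0.18k$ neighbors outside $Q$, and each core vertex is compatible with all but $O(\varepsilon k)$ of them. Hence $y$ has fewer than $\beta k$ neighbors in each core.

It follows that $y$ has at least $(1-2\beta-10\varepsilon)k$ neighbors outside any one cluster. A dense neighbor of $y$ is therefore compatible with at least $(\eta-2\beta-O(\varepsilon))k\ge\beta k$ neighbors of $y$. So $y$ has fewer than $\beta k$ dense neighbors, and $\alpha(y)=\varepsilon/4$.

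If $y$ has at least $\varepsilon k/4$ dense neighbors, or degree at most $(1-\varepsilon/4)k$, we are done. Otherwise it has more than $(1-\varepsilon/2)k$ sparse neighbors, so in $H$ at most $0.6\varepsilon k$ of its neighbors lie in clusters. As $y$ is not tight, at least $0.4\varepsilon k$ of its sparse neighbors $z$ are not friends of $y$. Consider one of them.

It is nonadjacent to at least $0.4\varepsilon k-1\ge\varepsilon k/4$ other sparse neighbors of $y$. If $z$ is attached to no cluster, it is compatible with all of these. If $z$ is attached to a cluster, it has at least $\eta k/2-\beta k=4\beta k$ neighbors outside $N(y)$. It is then compatible with at least $\deg(y)-\Delta+4\beta k-O(\varepsilon k)\ge\beta k$ neighbors of $y$. ∎

### 4.2 Splitting the palette

In this subsection we split $H^*$ into parts, each of which will be colored from its own palette of bounded size.

*Weights.* Scale the weights so that $\ell\max(w_{\max},\sigma/\sqrt k)=1$, unless they all vanish. Each vertex $x$ of $H^*$ stands for a set of at most $\ell$ vertices of $V$, possibly empty, and we identify it with this set. Put

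$$\pi(x,y)=\min\Big(1,\ \ell\sum_{u\in x,\,v\in y}w(u,v)^2\Big),\qquad\pi_W(y)=\sum_{x\in W}\pi(x,y).$$

Then $\pi$ is symmetric and $\sum_x\pi(x,y)\le k$.

Define a vector $b_x$, indexed by $V$ and one extra coordinate $0$. Put $b_x(0)=|x|/\ell$. For $v\in y$, put $b_x(v)=\sum_{u\in x}w(u,v)$ if $\pi(x,y)<1$, and $b_x(v)=0$ otherwise. Let $b_W=\sum_{x\in W}b_x$, and let $b$ be the sum over all vertices of $H^*$.

The coordinates *relevant* to $W$ are $0$ and the $v\in y$ with $y\in W$. By the Cauchy–Schwarz inequality, the restriction of $b_x$ to these coordinates has squared norm at most $1+\pi_W(x)$.

*Labels.* We will partition the vertices of $H^*$ into sets $L_j$ with *labels* $j\in\{*,0,1,\dots,6\}$. Put

$$r_j=m^{0.6^{\,j}}\quad(0\le j\le7),\qquad r_*=m.$$

The intended densities of the labels are $\rho_*=\eta/100$ and $\rho_j=r_j/m$ for $1\le j\le6$, with $\rho_0$ making the total 1. We will need

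$$\sqrt{r_j}=o(r_{j+1}),\qquad r_1r_2=o(m),\qquad r_6r_7=o(\zeta).\tag{1}$$

*Local sets.* For a vertex $y$ and $z\in N[y]$, the *local sets* of $(y,z)$ are the following subsets of $N[y]$.

- $N(y)$, and the set of sparse neighbors of $y$.
- If $y$ is dense, the set of its neighbors outside its cluster.
- If $z$ lies in a cluster with core $K$, the set $N[y]\cap K$.
- If $y$ is sparse, the set $U(y,z)$ of neighbors of $y$ compatible with $z$, and the set $Z(y)=\{x\in N(y):|U(y,x)|\ge\alpha(y)k\}$.

Let $C_0$ be a large absolute constant, chosen before $m$.

**Definition 7.** Let $\kappa\ge m$ be an integer. A set $W$ of vertices of $H^*$ is *$\kappa$-fair* if the following hold.

1. $|Q\cap W|=\kappa$ for every cluster $Q$.
2. For every label $j$ and every local set $A$ of a pair $y,z\in W$,
$$\Big|\sqrt{|A\cap L_j\cap W|/\kappa}-\sqrt{\rho_j|A|/k}\Big|\le C_0\sqrt{(\log\kappa)/\kappa}.$$
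3. $|N(y)\cap W|/\kappa\le\deg(y)/k+C_0\sqrt{r_j/(m\kappa)}$ for $y\in W\cap L_j$.
4. $\pi_W(y)/\kappa\le1+C_0/\sqrt\kappa$ for $y\in W$.
5. $|b_W/\kappa-b/k|\le C_0/\sqrt\kappa$ in every coordinate relevant to $W$.

Condition 3 says that the rarer the label of a vertex, the more precisely its degree is controlled.

**Lemma 8.** *There are a labeling and a partition of $H^*$ into sets $W_i$ such that $W_i$ is $\kappa_i$-fair, $m\le\kappa_i<2m$, and $\sum_i\kappa_i=k$.*

*Proof.* Choose the labels independently with probabilities $\rho_j$. A local set has at most $2k$ elements, and a vertex lies in $O(k^2)$ local sets. By the Chernoff bound with $t=4\sqrt{\log k}$ and the Local Lemma, some labeling makes the whole vertex set $k$-fair.

It now suffices to split a $\kappa$-fair set $W$ with $\kappa\ge2m$ into a $\lfloor\kappa/2\rfloor$-fair set and a $\lceil\kappa/2\rceil$-fair set. Since $m$ is large, conditions 2 and 4 give, for every $x$ in any $\kappa$-fair set $W$,

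$$|N(x)\cap L_j\cap W|\le3\rho_j\kappa\le3r_j\kappa/m,\qquad|N(x)\cap W|\le3\kappa,\qquad\pi_W(x)\le2\kappa.\tag{2}$$

Apply Lemma 2 on $W$ with $f_x=\lfloor\kappa/2\rfloor/\kappa$ and blocks $Q\cap W$. The family $\mathcal A$ consists of the sets $A\cap L_j\cap W$ in condition 2. By (2) we can take $M=\kappa^3$. The vector of $x$ is one quarter of the concatenation of the following ten vectors, each of norm at most 1:

- for each label $j$, the indicator vector of $N(x)\cap L_j\cap W$, divided by $\sqrt{3r_j\kappa/m}$;
- the vector $(\pi(x,y))_{y\in W}$, divided by $\sqrt{2\kappa}$;
- the restriction of $b_x$ to the relevant coordinates, divided by $\sqrt{3\kappa}$.

Split $W$ according to the resulting $X$. Condition 1 holds for both halves.

In passing from $W$ to either half, the left side of each of conditions 2–5 changes by at most $C_1/C_0$ times its error term at $\kappa$. Here $C_1$ is an absolute constant that does not depend on $C_0$. This is immediate for conditions 3–5. For condition 2, use $|\sqrt{a'}-\sqrt a|\le|a'-a|/\sqrt a$ when $a>0$, and note that empty sets stay empty.

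Halving $\kappa$ increases each error term by a factor of at least $1.2$. So both halves are fair if $C_0\ge5C_1$. ∎

### 4.3 Coloring one part

Fix a part $W$ of Lemma 8 and a palette of $\kappa$ colors, where $m\le\kappa<2m$. We give a random coloring procedure that never fails. In this subsection, clusters, cores and neighborhoods are intersected with $W$, but $\deg(y)$ remains the degree in $H^*$.

Condition 2, summed over the labels, gives the following facts.

- Each cluster is a $\kappa$-clique whose core has $\kappa-o(\kappa)$ vertices.
- A core vertex has at most $5\zeta$ neighbors outside its cluster. Any dense vertex has at most $(1-\eta+o(1))\kappa$.
- A vertex, or a compatible pair, outside a cluster has at most $(1-\eta/2+o(1))\kappa$ neighbors in its core.

By condition 3, a sparse vertex $y$ with label $j$ has at most

$$\kappa\deg(y)/k+O(\sqrt{r_j})\le\kappa+O(\sqrt{r_j})\tag{3}$$

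neighbors. Most sparse vertices will make up for the excess by being colored before their neighbors of the next label. The remaining ones are the *roots*. A root of the *first kind* is a sparse vertex with label in $\{1,\dots,6\}$ and $\alpha(y)=\beta$. A root of the *second kind* is any other sparse vertex with label 6.

If a root has $\deg(y)\le(1-\alpha(y))k$, then by (3) it has fewer than $\kappa$ neighbors, and we set its *demand* to 0. Otherwise its demand is $\lceil r_2\rceil$ for the first kind and $\lceil r_7\rceil$ for the second.

**Lemma 9.** *There is a family of disjoint compatible pairs in $L_*\cap W$ such that the neighborhood of each root contains at least as many pairs as its demand.*

*Proof.* For each unit of demand of each root $y$, independently, choose $z$ uniformly from $Z(y)\cap L_*\cap W$, and then its partner uniformly from $U(y,z)\cap L_*\cap W$. By Lemma 6 and condition 2, both sets have size $\Omega(\alpha(y)m)$. So the pair contains a given neighbor of $y$ with probability $O(1/(\alpha(y)m))$.

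By (2) and (1), the expected number of chosen pairs containing a given vertex is $O(r_1r_2/m+r_6r_7/\zeta)=o(1)$. Hence the probabilities that one given choice meets each of the other choices sum to $o(1)$. The Local Lemma yields disjoint pairs. ∎

Fix these pairs. A *piece* is one of the pairs or an unpaired vertex. Next we reserve a few vertices in each cluster, to be colored last in that cluster.

**Lemma 10.** *We can mark core vertices outside $L_*$ so that the following hold. Here $T(Q)$ is the set of core vertices of $Q$ with a marked neighbor outside $Q$, and $R(Q)$ is the set of marked vertices of $Q$ not in $T(Q)$.*

*(i) Every vertex has at most $4\zeta^2$ marked neighbors.*

*(ii) $|T(Q)|\le10\zeta^3$ for every cluster $Q$.*

*(iii) If $B$ is empty or a piece disjoint from $Q$, then at least $\eta\zeta^2/5$ vertices of $R(Q)$ have no neighbor in $B$.*

*Proof.* Mark each eligible vertex independently with probability $\zeta^2/\kappa$. The count in (i) has mean at most $3\zeta^2$.

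The size of $T(Q)$ is at most the number of edges from the core of $Q$ to marked vertices outside $Q$. This is a sum of independent terms, each at most $5\zeta$, with mean at most $5\zeta^3$.

For (iii), fix marks outside $Q$ that satisfy (ii) for $Q$. At least $(\eta/2-3\rho_*-o(1))\kappa\ge0.4\eta\kappa$ core vertices lie outside $L_*\cup T(Q)$ and have no neighbor in $B$. The expected number of these that are marked is at least $0.4\eta\zeta^2$. Apart from $B=\emptyset$, only pieces with a neighbor in the core need be considered.

By the Chernoff bound, each requirement fails with probability $e^{-\Omega(\zeta^2)}$. Each shares variables with $m^{O(1)}$ others, so the Local Lemma applies. ∎

No edge joins sets $R(Q)$ of different clusters. Call two pieces *rivals* if, for some $Q$, both are disjoint from $Q$ and both have a neighbor in $R(Q)$. A piece has neighbors in $O(\zeta^2)$ sets $R(Q)$, and each such set has $O(\zeta^3)$ neighbors outside its cluster. So a piece has $O(\zeta^5)=O(\sqrt m)$ rivals.

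**The Algorithm.** To color a piece, choose uniformly among the colors that are not on its neighbors. In steps 1–3, the colors of its rivals are excluded too. The order within a step is fixed in advance.

1. Color the pairs, giving both vertices of a pair the same color.
2. Color the remaining sparse vertices with label $*$ or $0$.
3. Color the remaining dense vertices that lie outside the cores or in a set $T(Q)$.
4. Color the remaining dense vertices outside the sets $R(Q)$.
5. For each $Q$, extend the coloring to $R(Q)$, uniformly among all proper extensions.
6. Color the remaining sparse vertices that are not roots, in increasing order of label.
7. Color the roots.

The next two lemmas show that the algorithm always succeeds and that its choices are local.

**Lemma 11.** *Whatever choices have been made, the algorithm has a valid next choice.*

*Proof.* Except in step 5, we show that fewer than $\kappa$ colors are excluded.

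*Step 1.* By (2), at most $6\rho_*\kappa+O(\sqrt m)$ colors are excluded.

*Step 2.* If $\deg(y)\le k/2$, at most $\kappa/2+O(\sqrt m)$ colors are excluded. Otherwise, by condition 2, $y$ has at least $r_1/3$ neighbors with label 1, and all of them are uncolored. By (3), at most $\kappa+O(\sqrt m)-r_1/3<\kappa$ colors are excluded.

*Step 3.* At most $(3\rho_*+o(1))\kappa$ vertices of the cluster are colored. Adding outside neighbors and rivals gives at most $(1-\eta+3\rho_*+o(1))\kappa<\kappa$ excluded colors.

*Step 4.* The vertex is in a core, so at most $\kappa-|R(Q)|+5\zeta$ colors are excluded. This is less than $\kappa$ by Lemma 10(iii).

*Step 5.* Let $p=|R(Q)|$. Exactly $p$ colors are unused on the clique $Q$, and we must match them to $R(Q)$. Each vertex of $R(Q)$ can take at least $p-5\zeta$ of them.

Consider an unused color. A piece that has this color and has a neighbor in $R(Q)$ is disjoint from $Q$. It was colored in steps 1–3, since the vertices of steps 4 and 5 have no marked neighbor outside their own cluster. Any two such pieces would be rivals, so there is at most one. By Lemma 10(iii), the color can be given to at least $\eta\zeta^2/5\ge5\zeta$ vertices of $R(Q)$.

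Hall's condition follows. A nonempty set of at most $p-5\zeta$ vertices can take at least $p-5\zeta$ colors, and a larger set can take all $p$.

*Step 6.* A vertex colored here has a label $j\in\{1,\dots,5\}$ and at least $k/3$ sparse neighbors in $H^*$. By condition 2, it has at least $r_{j+1}/4$ sparse neighbors with label $j+1$ in $W$, all uncolored. By (1), this exceeds the excess in (3).

*Step 7.* Each pair in the neighborhood of a root saves one color. By (1), a nonzero demand exceeds the excess in (3). ∎

**Lemma 12.** *The color of each vertex is uniform on the palette. Moreover, the order can be chosen so that the colors are functions of independent, finitely valued seeds, where each color depends on a bounded number of seeds and each seed affects a bounded number of vertices.*

*Proof.* The rules are invariant under permutations of the palette, which gives the first statement.

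For the second we use an auxiliary coloring as a schedule, as in [11]. An *operation* colors one piece or one set $R(Q)$. Two operations *interact* if their vertex sets are at distance at most 3. The options of an operation depend only on the operations that interact with it, and these are bounded in number.

Properly color the interaction graph with a bounded number of colors. Follow this coloring within each step, and within each label in step 6. The algorithm then has a bounded number of rounds, each consisting of operations that do not interact. Give each operation its own seed, uniform on a set whose size is divisible by every possible number of options. The outcome of an operation depends only on seeds within bounded distance in the interaction graph. ∎

### 4.4 Proof of Theorem 1

Suppose $k\ge m^2$. Give the parts of Lemma 8 disjoint palettes, and run the algorithm on each part $W$. For $x\in W$, let $Y_x$ have one group of coordinates for each color of the palette. The group of $\chi(x)$ holds the restriction of $b_x$ to the relevant coordinates, and the other groups are zero. By (2), $\|Y_x\|_2\le\sqrt{3\kappa}$.

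By Lemmas 11, 12 and 3, there is a proper coloring of $W$ such that, for each color $c$ of its palette,

$$\sum_{x:\,\chi(x)=c}b_x-\frac{b_W}{\kappa}$$

is bounded in every relevant coordinate. By condition 5, the same holds with $b/k$ in place of $b_W/\kappa$.

These colorings together form a proper coloring of $H^*$, which gives (a). Coordinate 0 gives (c).

For (b), let $v\in y\in W$, and take coordinate $v$ and color $\chi(y)$. It remains to restore the terms $\sum_{u\in x}w(u,v)$ with $\pi(x,y)=1$, which were omitted from $b_x(v)$. Each is at most $\ell w_{\max}\le1$. There are at most $k$ of them in all, and at most $2\kappa$ with $x\in W$. So they change $d(v)/k$ by at most 1 and $I(v)$ by at most $2\kappa$. Thus $|I(v)-d(v)/k|$ is bounded, and undoing the scaling gives (b).

If $k<m^2$, then $s=-1$. Take $H^*=H$, $W=V$ and $\kappa=k$, with $\pi$ and $b_x$ defined as before. Give each vertex in turn a uniformly random color not on its neighbors. This never fails, Lemma 12 holds with the same proof, and the argument above applies unchanged. ∎

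## 5 Lower bounds

In this section $G\setminus H$ is unweighted with maximum degree $D$, and $k\ge2$.

### 5.1 The additive error

The first example adapts the Hadamard lower bound for discrepancy; see [16] for its multicolor form.

**Lemma 13.** *Let $D/k$ be a power of two, $D\ge k$. There is an instance with $\Delta(H)=k-1$ in which every proper $k$-coloring of $H$ has a vertex with $I(v)\ge d(v)/k+\frac16\sqrt{D/k}$.*

*Proof.* Let $n=D/k$ and take an $n\times n$ Hadamard matrix. For each column create $\lfloor k/2\rfloor$ vertices, isolated in $H$. Each row splits these vertices into two sets according to its signs. For each of the $2n$ sets add a $k$-clique to $H$, and join it completely to the set in $G\setminus H$. The maximum degree of $G\setminus H$ is $nk$.

Let $\theta=\lfloor k/2\rfloor/k\in[1/3,1/2]$. Some color $c$ appears on at least $n\theta$ of the column vertices. Let it appear $z_i$ times in column $i$. Since $|z_i-\theta|\ge1/3$, orthogonality gives a row whose inner product with $(z_i-\theta)_i$ has absolute value at least $\sqrt n/3$.

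For each of the two sets of this row, consider the number of vertices of color $c$ minus a $1/k$ fraction of its size. These two numbers have nonnegative sum and differ by at least $\sqrt n/3$, so one is at least $\sqrt n/6$. Let $v$ be the vertex of color $c$ in the corresponding clique. ∎

### 5.2 The degree threshold

We use a gadget from [6]: a clique on $k-1$ vertices, completely joined to $s+2$ independent *terminals*. For $s\ge0$ its maximum degree is $k+s$, and all terminals have the same color in every proper $k$-coloring.

Joining the terminals to each other in $G\setminus H$ gives $I(v)=d(v)=D=s+1$ at each terminal. In the range of Theorem 1 we have $D\le k$, so the factor $s+2$ in part (b) is needed.

**Lemma 14.** *Let $s\ge\sqrt k-1$. For every $D$ there is an instance in which $H$ is $k$-colorable, $\Delta(H)\le k+s$, and every proper $k$-coloring of $H$ makes all edges of $G\setminus H$ monochromatic.*

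*Proof.* Start with $H$ equal to a $(k-1)$-clique completely joined to $D+1$ independent vertices, and let $G\setminus H$ be the complete graph on the latter. All its edges are forced to be monochromatic.

While $H$ has a vertex of degree $t>k+s$, replace it by a gadget and distribute its edges as evenly as possible among the terminals. This preserves $k$-colorability and the forced equalities. Since $(s+1)^2\ge k$ and $t\ge k+s+1$, we have $t\le(s+2)(t-k)$. So each terminal has degree at most

$$k-1+\lceil t/(s+2)\rceil\le t-1.$$

Thus all new vertices have degree less than $t$, and the other degrees do not change. The process therefore ends, with $\Delta(H)\le k+s$. The $D+1$ independent vertices have degree $k-1$ and are never replaced. ∎
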